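# Unraveling Lindblad equations by $r$ interacting wave functions with error $O(1/r)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an unbiased unraveling of any finite-dimensional Lindblad equation by $r$ interacting wave functions. For each fixed observable $O$, its root mean square error is at most $(\tfrac12+2J)^{1/2}\|O\|/r$, where $J$ is the mean number of quantum jumps. This is a quadratic improvement in $r$ over independent trajectories, and it requires no low-rank structure. Once $r$ exceeds a threshold set by the noise strength and the final time, the error also satisfies a bound proportional to the best rank-$\lfloor r/2\rfloor$ trace-norm error divided by $r$. For Hermitian jump operators, a second construction has error at most $2\|O\|/r$ for all times and all noise strengths. In the worst case, no estimator of rank $r$ improves on the rate $1/r$. We deduce that, for each $\eta>0$, accuracy $\varepsilon$ can be reached with $\varepsilon^{-1-\eta}$ matrix–vector products, up to a factor polynomial in the time and in the number and norms of the operators. Order $1/\varepsilon$ products are necessary when mixed initial states are allowed.

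## 1. Introduction

The density matrix of an open quantum system has $n^2$ entries, where the dimension $n$ grows exponentially with the number of particles. Two standard remedies store only wave functions: Monte Carlo unraveling [2, 3] and dynamical low-rank approximation [4, 5]. Cao and Lu [1] set out to combine them and proved that the two reductions commute. They also noted a difficulty [1, Section 5.4]. If a small rank suffices, the deterministic low-rank equation is cheaper than the combination. If it does not, one returns to ordinary unraveling, and the combination serves only as a control variate. We show that a different combination improves on both of its ingredients by a power of the number of wave functions.

More precisely, consider the Lindblad equation on $\mathbb C^n$,
$$
\dot\rho_t=\mathcal L(\rho_t)=K\rho_t+\rho_tK^\dagger+\Phi(\rho_t),\qquad \Phi(X)=\sum_{j=1}^mL_jXL_j^\dagger, \tag{1}
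$$
where $K=-iH-\frac12\Gamma$, $H=H^\dagger$ and $\Gamma=\sum_jL_j^\dagger L_j$. Set
$$
\Lambda=\|\Gamma\|,\qquad J_T=\int_0^T\operatorname{tr}(\Gamma\rho_t)\,dt\le\Lambda T .
$$
The number $J_T$ is the mean number of jumps of a standard quantum trajectory. Both remedies address the following problem.

> Propagate a possibly random matrix $Z_t\in\mathbb C^{n\times r}$ so that, with $R_t=Z_tZ_t^\dagger$,
> $$\operatorname{err}_T(O):=\Big(\mathbb E\,\big|\operatorname{tr}(OR_T)-\operatorname{tr}(O\rho_T)\big|^2\Big)^{1/2}$$
> is small for each fixed Hermitian matrix $O$. The method is not told $O$ in advance.

The literature offers two answers.

(i) *Independent columns.* The error is a constant times $r^{-1/2}$. The constant has been reduced by control variates [6], by optimizing the unraveling [7, 8], and by special unravelings of Pauli noise [9, 10]. For a mixed state, no choice of independent identically distributed trajectories improves the exponent for all observables (Section 6.1).

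(ii) *Deterministic columns.* These come from tangent space projection [1, 5] or from spectral truncation [11, 12, 13]. The supremum of the error over $\|O\|\le1$ is then $\|R_T-\rho_T\|_1$. It is at least the spectral tail $\tau_r(\rho_T)$, where $\tau_k(\rho)=\sum_{j>k}\lambda_j(\rho)$. Such methods fail when the spectrum is broad; see [14] for a recent discussion.

Our method lets the columns interact and keeps the estimator exactly unbiased. For every equation (1), Theorem 1 gives
$$
\operatorname{err}_T(O)\le\frac{\sqrt{\frac12+2J_T}}{r}\,\|O\| .
$$
If $r\ge4\sqrt{1+2\Lambda T}$, the same process also satisfies
$$
\operatorname{err}_T(O)\le\frac{8\sqrt{1+2\Lambda T}}{r}\,\max_{t\le T}\tau_{\lfloor r/2\rfloor}(\rho_t)\,\|O\| .
$$
The process solves an explicit stochastic differential equation (SDE) when $\operatorname{rank}\rho_0\ge r$, and it is a limit of such solutions otherwise. Theorem 2 proves the corresponding bounds for an explicit algorithm that applies to any initial state and any sequence of quantum channels.

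If all $L_j$ are Hermitian, a second SDE has error at most $2\|O\|/r$ at all times. An analogous scheme treats circuits of any depth built from unitary gates and independent Pauli flips (Theorem 3). Finally, Theorem 4 shows that the optimal exponent of $1/\varepsilon$ in the number of matrix–vector products is one, when polynomial dependence on $m$ and $(\|H\|+\Lambda)T$ is allowed. Independent trajectories have exponent two.

The idea is as follows. Projection onto the manifold of rank-$r$ matrices discards a part of $\mathcal L(R)$, and the error bound in [1] assumes that this part is small. The discarded part is positive semidefinite, so it can be restored as the Itô correction of a noise tangent to the manifold. The manifold is most curved where $R$ has small eigenvalues, and there a weak noise produces a large correction. A density matrix of rank $r$ always has at least $r/2$ positive eigenvalues of size at most $2/r$.

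Several earlier ideas enter. The rate $1/r$, obtained by treating a dominant subspace exactly and sampling the remainder, is the principle of the Hutch++ trace estimator [15]; see also [16]. Those estimators need products with the matrix whose trace is sought, and products with $\rho_T$ are not available here. Repeated unbiased rank reduction appears in online learning [17, 18] and in tensor network contraction [19]. In particular, our random phases descend from the sign trick of [17], and [18] determines the unbiased compression with least Frobenius variance. To our knowledge, a dimension-independent rate $1/r$ has not been established before for Lindblad equations or for sequences of channels.

The paper is organized as follows. Section 2 formulates the method and its compression step. Section 3 derives the SDE and relates it to [1]. Section 4 contains the error analysis, and Section 5 treats Hermitian jump operators. Optimality and cost are discussed in Section 6, and open questions in Section 7.

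Throughout, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. Eigenvalues are listed in decreasing order, observables are Hermitian, and $1\le r\le n$. A star denotes the adjoint of a map on matrices.

## 2. Low-rank unraveling method

### 2.1. Problem setup

A *rank-$r$ unraveling* of (1) is a continuous process $R_t$ of density matrices of rank at most $r$ such that $\mathbb ER_0=\rho_0$ and
$$
M_t=R_t-R_0-\int_0^t\mathcal L(R_s)\,ds
$$
is a martingale. Taking expectations gives $\mathbb ER_t=\rho_t$. Hence $\operatorname{err}_T(O)^2=\operatorname{Var}\operatorname{tr}(OR_T)$.

One spectral quantity governs the analysis. For $A\ge0$, let
$$
\kappa(A)=\Big(\sum_{j=1}^r\frac1{\lambda_j(A)}\Big)^{-1},
$$
with $\kappa(A)=0$ if $\lambda_r(A)=0$. By the Cauchy–Schwarz inequality,
$$
\kappa(A)\le\frac{\lambda_{k+1}(A)+\dots+\lambda_r(A)}{(r-k)^2},\qquad 0\le k<r. \tag{2}
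$$
In particular, if $\operatorname{tr}A\le1$, then
$$
\kappa(A)\le\frac1{r^2},\qquad \kappa(A)\tau_r(A)\le\frac{(1-\tau_r(A))\,\tau_r(A)}{r^2}\le\frac1{4r^2}. \tag{3}
$$

### 2.2. Unbiased compression

Let $A=\sum_j\lambda_ju_ju_j^\dagger\ge0$ be a spectral decomposition. If $\operatorname{rank}A\le r$, put $\widehat A=A$. Otherwise let $w_j=\kappa(A)/\lambda_j$ for $j\le r$, so that $\sum_jw_j=1$, and define
$$
z_j=\sqrt{\lambda_j}\,u_j+\sqrt{w_j}\sum_{a>r}\xi_{aj}\sqrt{\lambda_a}\,u_a,\qquad \widehat A=\sum_{j=1}^rz_jz_j^\dagger . \tag{4}
$$
Here the $\xi_{aj}$ are independent and uniform on the unit circle. Thus the discarded eigenvectors are added back, mostly to the weakest retained ones. Note that $\widehat A$ has rank exactly $r$ whenever $\operatorname{rank}A\ge r$.

**Lemma 1.** *We have $\operatorname{tr}\widehat A=\operatorname{tr}A$ and $\mathbb E\widehat A=A$. For every observable $O$,*
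$$
\operatorname{Var}\operatorname{tr}(O\widehat A)\le2\kappa(A)\sum_{a>r}\lambda_a|Ou_a|^2\le2\kappa(A)\tau_r(A)\|O\|^2. \tag{5}
$$

*Proof.* Assume $\operatorname{rank}A>r$ and write $\kappa=\kappa(A)$. The trace identity follows from $|z_j|^2=\lambda_j+w_j\tau_r(A)$.

Let $O_{ij}=u_i^\dagger Ou_j$, and let $a,b$ range over the indices larger than $r$. Since $\lambda_jw_j=\kappa$,
$$
z_j^\dagger Oz_j=\lambda_jO_{jj}+w_j\sum_a\lambda_aO_{aa}
+2\sqrt\kappa\,\operatorname{Re}\sum_a\xi_{aj}\sqrt{\lambda_a}\,O_{ja}
+w_j\sum_{a\ne b}\bar\xi_{aj}\xi_{bj}\sqrt{\lambda_a\lambda_b}\,O_{ab}.
$$
The first two terms sum over $j$ to $\operatorname{tr}(OA)$. The variables $\xi_{aj}$, $\bar\xi_{aj}$ and $\bar\xi_{aj}\xi_{bj}$ with $a\ne b$ are centered and orthonormal. As $O$ is arbitrary, $\mathbb E\widehat A=A$. Moreover,
$$
\operatorname{Var}\operatorname{tr}(O\widehat A)=2\kappa\sum_{j\le r}\sum_a\lambda_a|O_{ja}|^2+\Big(\sum_jw_j^2\Big)\sum_{a\ne b}\lambda_a\lambda_b|O_{ab}|^2 .
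$$
Finally, $\lambda_b\sum_jw_j^2\le\sum_j\lambda_jw_j^2=\kappa$, which gives (5). ∎

The product $\kappa\tau_r$ in (5) also forces $\kappa^2$ to increase. This will let us sum the variances of many compressions.

**Lemma 2.** *For every $A\ge0$,*
$$
\mathbb E\,\kappa(\widehat A)^2\ge\kappa(A)^2+r^{-2}\kappa(A)\tau_r(A).
$$

The proof is given in Appendix A.1.

For a sequence of completely positive maps $\mathcal E_1,\dots,\mathcal E_N$, the method is
$$
A_0=\rho_0,\qquad R_i=\widehat{A_i},\qquad A_{i+1}=\mathcal E_{i+1}(R_i), \tag{6}
$$
with new phases at each step. Section 6.3 explains how to run it on the factors, without forming $n\times n$ matrices.

## 3. An SDE for $r$ interacting wave functions

For $Z\in\mathbb C^{n\times r}$ of rank $r$, define
$$
S=Z^\dagger Z,\qquad C_j=S^{-1}Z^\dagger L_jZ,\qquad W=\frac{S^{-1}}{\operatorname{tr}S^{-1}} .
$$
Let $\Xi_1,\dots,\Xi_m$ be $r\times r$ matrices of independent standard complex Brownian motions, independent of the initial value. Their Itô rules are
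$$
d\Xi_j\,X\,d\Xi_j^\dagger=d\Xi_j^\dagger X\,d\Xi_j=\operatorname{tr}(X)\,I\,dt,\qquad d\Xi_j\,X\,d\Xi_j=0 .
$$
Consider
$$
dZ=\Big(KZ+\sum_j\big(L_jZC_j^\dagger-\tfrac12ZC_jC_j^\dagger\big)\Big)dt+\sum_j(L_jZ-ZC_j)\,d\Xi_j\,W^{1/2}. \tag{7}
$$
We also write
$$
R=ZZ^\dagger,\qquad P=ZS^{-1}Z^\dagger,\qquad Q=I-P,\qquad D=Q\Phi(R)Q\ge0 .
$$
Then $W=\kappa(R)S^{-1}$ and $ZWZ^\dagger=\kappa(R)P$.

**Lemma 3.** *Suppose that $Z_0$ has rank $r$ and $\|Z_0\|_{HS}=1$. Then (7) has a unique strong solution for all $t\ge0$, and the following hold.*

*(i) $R_t$ is a density matrix of rank $r$, and $dR=\mathcal L(R)\,dt+dM$ for a martingale $M$.*

*(ii) For any continuous deterministic family of observables $O_t$, the quadratic variation of $\int\operatorname{tr}(O_t\,dM_t)$ has derivative*
$$
2\kappa(R_t)\operatorname{tr}(P_tO_tD_tO_t)\le2\|O_t\|^2\,\kappa(R_t)\operatorname{tr}D_t . \tag{8}
$$

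*(iii) Almost surely, $t\mapsto\kappa(R_t)$ is continuously differentiable and*
$$
\frac d{dt}\kappa(R_t)\ge-\Lambda\kappa(R_t)+r^{-2}\operatorname{tr}D_t . \tag{9}
$$

*Proof.* The coefficients are smooth on the open set of matrices of rank $r$. Hence a unique solution exists until it leaves every compact subset of that set. We first compute up to this time.

Since $ZC_j=PL_jZ$, the noise in (7) is $\sum_jQL_jZ\,d\Xi_jW^{1/2}$. The drift is
$$
a(Z)=KZ+(I-\tfrac12P)\Phi(R)ZS^{-1},
$$
and it satisfies
$$
aZ^\dagger+Za^\dagger=KR+RK^\dagger+\Phi(R)P+P\Phi(R)-P\Phi(R)P=\mathcal L(R)-D. \tag{10}
$$
The Itô term is $dZ\,dZ^\dagger=\operatorname{tr}(W)D\,dt=D\,dt$. Therefore $dR=\mathcal L(R)\,dt+dM$, where
$$
dM=\sum_jQL_jZ\,d\Xi_jW^{1/2}Z^\dagger+\text{h.c.}
$$
Both $\mathcal L(R)$ and $dM$ are traceless, the latter because $Z^\dagger Q=0$. Thus $\operatorname{tr}R_t=1$.

The quadratic variation in (ii) has derivative
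$$
2\sum_j\|W^{1/2}Z^\dagger O_tQL_jZ\|_{HS}^2=2\operatorname{tr}(ZWZ^\dagger O_tDO_t),
$$
which gives (8).

Since $Z^\dagger Q=0$, the Gram matrix $S$ has no martingale part. Itô's formula gives
$$
\dot S=-Z^\dagger\Gamma Z+\tfrac12\big(Z^\dagger\Phi(R)ZS^{-1}+S^{-1}Z^\dagger\Phi(R)Z\big)+\operatorname{tr}(D)\,W .
$$
Differentiating $\kappa=1/\operatorname{tr}S^{-1}$ gives $\dot\kappa=\operatorname{tr}(W^2\dot S)$. The three terms of $\dot S$ contribute, in order,

- at least $-\Lambda\operatorname{tr}(W^2S)=-\Lambda\kappa$;
- exactly $\kappa^2\operatorname{tr}(S^{-3}Z^\dagger\Phi(R)Z)\ge0$;
- exactly $\operatorname{tr}(D)\operatorname{tr}W^3\ge r^{-2}\operatorname{tr}D$, because $\operatorname{tr}W=1$.

This proves (9). It follows that $\lambda_r(S_t)\ge\kappa(R_t)\ge e^{-\Lambda t}\kappa(R_0)$. As $\|Z_t\|_{HS}=1$, the solution stays in a compact set of rank-$r$ matrices on each bounded time interval, so it is global. The local martingale $M$ has bounded coefficients and is therefore a martingale. ∎

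*Remark (relation to earlier equations).* For $r=1$ we have $C_j=\langle Z,L_jZ\rangle$ and $W=1$, and (7) is quantum state diffusion [3]. For $r=n$ the noise vanishes and $R$ solves (1).

If the noise is deleted, (10) gives $\dot R=\mathcal L(R)-Q\mathcal L(R)Q$. This is the low-rank master equation of [1, Theorem 4]; related deterministic equations for the factor $Z$ appear in [20]. The matrix $D$ is the residual that [1, Theorem 3] assumes to be small. Equation (7) restores it exactly in expectation. It also preserves the trace along every path, without the constraint discussed in [1, Section 5.3].

## 4. Error analysis

### 4.1. Lindblad equations

**Theorem 1.** *For every equation (1), every initial state $\rho_0$ and every $1\le r\le n$, there is a rank-$r$ unraveling with the following properties for all $T\ge0$ and all observables $O$.*

*(i) The error satisfies*
$$
\operatorname{err}_T(O)^2\le\frac{\frac12+2J_T}{r^2}\,\|O\|^2 .
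$$

*(ii) If $r^2\ge16(1+2\Lambda T)$ and $\tau=\max_{t\le T}\tau_{\lfloor r/2\rfloor}(\rho_t)$, then*
$$
\operatorname{err}_T(O)^2\le\frac{64(1+2\Lambda T)\,\tau^2}{r^2}\,\|O\|^2 .
$$

*If $\operatorname{rank}\rho_0\ge r$, the unraveling is $Z_tZ_t^\dagger$, where $Z$ solves (7) with $Z_0Z_0^\dagger=\widehat{\rho_0}$. Otherwise it is a limit in law of such processes.*

*Proof.* We treat $\operatorname{rank}\rho_0\ge r$ here and pass to the limit in Appendix A.2. Define
$$
\Theta=\kappa(\rho_0)\tau_r(\rho_0)+\mathbb E\int_0^T\kappa(R_t)\operatorname{tr}D_t\,dt .
$$

*Step 1: the variance is controlled by $\Theta$.* Fix $t\le T$ and let $O_s=e^{(t-s)\mathcal L^*}O$. The adjoint semigroup is positive and unital, so $\|O_s\|\le\|O\|$. Also $d\operatorname{tr}(O_sR_s)=\operatorname{tr}(O_s\,dM_s)$. Adding the initial variance (5) to the expected quadratic variation (8) gives
$$
\operatorname{Var}\operatorname{tr}(OR_t)\le2\Theta\|O\|^2\qquad\text{for all }t\le T. \tag{11}
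$$

*Step 2: the first bound.* We have $\operatorname{tr}D_t\le\operatorname{tr}\Phi(R_t)=\operatorname{tr}(\Gamma R_t)$. By (3) and $\mathbb ER_t=\rho_t$,
$$
\Theta\le\frac{\frac14+J_T}{r^2}. \tag{12}
$$
Together with (11), this proves (i).

*Step 3: $\Theta$ is controlled by $\kappa^2$.* Multiply (9) by $2\kappa(R_t)$, integrate, and take expectations:
$$
\mathbb E\kappa(R_0)^2+\frac2{r^2}\,\mathbb E\int_0^T\kappa(R_t)\operatorname{tr}D_t\,dt\le\mathbb E\kappa(R_T)^2+2\Lambda\int_0^T\mathbb E\kappa(R_t)^2\,dt .
$$
By Lemma 2, the left side is at least $\Theta/r^2$. Hence
$$
\Theta\le r^2(1+2\Lambda T)\max_{t\le T}\mathbb E\kappa(R_t)^2. \tag{13}
$$

*Step 4: comparison with the exact spectrum.* Let $k=\lfloor r/2\rfloor$. Let $\Pi_t$ be the projection onto the complement of $k$ leading eigenvectors of $\rho_t$. Ky Fan's principle gives $\tau_k(R_t)\le\operatorname{tr}(\Pi_tR_t)$. Thus (2) yields
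$$
\kappa(R_t)\le4r^{-2}\operatorname{tr}(\Pi_tR_t).
$$
The variable $\operatorname{tr}(\Pi_tR_t)$ has mean $\tau_k(\rho_t)\le\tau$. Since $\operatorname{tr}R_t=1$, we may apply (11) to $\Pi_t-\frac12I$ and find that its variance is at most $\Theta/2$. Inserting this in (13),
$$
\Theta\le\frac{16(1+2\Lambda T)}{r^2}\Big(\tau^2+\frac\Theta2\Big).
$$
The prefactor is at most one by assumption. Therefore $\Theta\le32(1+2\Lambda T)\tau^2/r^2$, and (11) proves (ii). ∎

*Remark (mixing).* Suppose $\inf_{c\in\mathbb R}\|e^{t\mathcal L^*}O-cI\|\le Ce^{-\gamma t}$ for all $t$, with $\gamma>0$. Subtracting a multiple of $I$ from $O_s$ changes none of the variances in Step 1. Hence $\operatorname{err}_T(O)^2\le C^2(\frac12+\Lambda/\gamma)/r^2$, uniformly in $T$.

**Example (particle loss).** Consider finitely many bosonic modes with a cutoff on the total particle number $\mathcal N$. Let $H$ commute with $\mathcal N$, and let $L_j=\sqrt\gamma\,a_j$, where the $a_j$ are the annihilation operators. Then $\frac d{dt}\operatorname{tr}(\mathcal N\rho_t)=-\operatorname{tr}(\Gamma\rho_t)$, so $J_T\le\operatorname{tr}(\mathcal N\rho_0)$. The bound in (i) is thus uniform in the time, the cutoff, the number of modes and the interaction strength.

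### 4.2. Sequences of channels

Let $\mathcal E_1,\dots,\mathcal E_N$ be completely positive and trace non-increasing, and let $\rho_i=\mathcal E_i(\rho_{i-1})$. For each $i$, select one operator $F_i$ from any Kraus representation of $\mathcal E_i$. It plays the role of the no-jump branch and is used only in the analysis. Put
$$
p_i=\|I-F_i^\dagger F_i\|,\qquad \nu=\sum_{i=1}^Np_i,\qquad J=\sum_{i=1}^N\operatorname{tr}\big((I-F_i^\dagger F_i)\rho_{i-1}\big).
$$
Then $J\le\nu\le N$.

**Theorem 2.** *For every initial state, the scheme (6) satisfies $\mathbb ER_N=\rho_N$ and*
$$
\operatorname{Var}\operatorname{tr}(OR_N)\le\frac{\frac12+2J}{r^2}\,\|O\|^2 .
$$
*If the maps preserve the trace and $r^2\ge16(1+2\nu)$, then also*
$$
\operatorname{Var}\operatorname{tr}(OR_N)\le\frac{64(1+2\nu)}{r^2}\,\max_{0\le i\le N}\tau_{\lfloor r/2\rfloor}(\rho_i)^2\,\|O\|^2 .
$$

*Remark.* For $\mathcal E_i=e^{h\mathcal L}$ with $Nh=T$, the Dyson expansion allows $F_i=e^{hK}$. Then $p_i\le\Lambda h$ and $\nu\le\Lambda T$. The bounds do not deteriorate as $h\to0$.

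*Proof.* Let $O_i=\mathcal E_{i+1}^*\cdots\mathcal E_N^*(O)$, so that $\|O_i\|\le\|O\|$. By Lemma 1, $\mathbb ER_i=\rho_i$ and $\operatorname{tr}(O_iR_i)$ is a martingale. Summing its conditional variances with (5) gives (11), at each of the times $0,\dots,N$, with
$$
\Theta=\sum_{i=0}^N\mathbb E\big[\kappa(A_i)\tau_r(A_i)\big].
$$

For $i\ge1$ we have $A_i\ge F_iR_{i-1}F_i^\dagger$, and the right side has rank at most $r$. Hence
$$
\tau_r(A_i)\le\operatorname{tr}A_i-\operatorname{tr}(F_iR_{i-1}F_i^\dagger)\le\operatorname{tr}\big((I-F_i^\dagger F_i)R_{i-1}\big).
$$
Since $\operatorname{tr}A_i\le1$, the bounds (3) give $\Theta\le(\frac14+J)/r^2$. This proves the first estimate.

The same matrix inequality gives
$$
\lambda_j(A_i)\ge\lambda_j\big(R_{i-1}^{1/2}F_i^\dagger F_iR_{i-1}^{1/2}\big)\ge(1-p_i)\lambda_j(R_{i-1}).
$$
Thus $\kappa(A_i)\ge(1-p_i)\kappa(R_{i-1})$, and Lemma 2 yields
$$
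r^{-2}\,\mathbb E\big[\kappa(A_i)\tau_r(A_i)\big]\le\mathbb E\kappa(R_i)^2-(1-2p_i)\,\mathbb E\kappa(R_{i-1})^2 .
$$
For $i=0$ this holds without the last term. Summation gives (13) with $\nu$ in place of $\Lambda T$. When the maps preserve the trace, $\operatorname{tr}R_i=1$ and Step 4 above applies unchanged. ∎

## 5. Hermitian jump operators: bounds uniform in time

The bounds of Section 4 grow with the number of jumps. This growth can be removed for Hermitian jump operators, which include dephasing and depolarizing noise. The point is to make the fluctuations depend on $O$ only through the commutators $[O,L_j]$. Write
$$
\sigma_\rho(O)^2=\operatorname{tr}(\rho O^2)-\operatorname{tr}(\rho O)^2\le\|O\|^2 .
$$

*Continuous time.* Suppose that $L_j=L_j^\dagger$ for all $j$. With $S=Z^\dagger Z$, consider
$$
dZ=KZ\,dt+i\sum_jL_jZ\,dG_j, \tag{14}
$$
where
$$
dG_j=\big(I-\tfrac r2\widetilde W\big)^{1/2}d\Xi_j\,\widetilde W^{1/2}+\text{h.c.},\qquad \widetilde W=\frac{(I+rS)^{-1}}{\operatorname{tr}\,(I+rS)^{-1}} .
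$$
Start from any $Z_0\in\mathbb C^{n\times r}$ with $Z_0Z_0^\dagger=\widehat{\rho_0}$. Full rank is not needed.

*Discrete time.* Call a channel *balanced* if it has the form
$$
\mathcal E(X)=\tfrac12\big(V_+XV_+^\dagger+V_-XV_-^\dagger\big),\qquad V_\pm\text{ unitary}.
$$
Unitary gates are balanced. So is the flip $X\mapsto(1-p)X+p\,\mathsf PX\mathsf P$ for a Pauli string $\mathsf P$. Indeed, as in [9], one takes $V_\pm=e^{\pm i\theta\mathsf P}$ with $\sin^2\theta=p$.

Let $r=2k$. Write $R=\sum_{j\le r}z_jz_j^\dagger$, where $z_j=\sqrt{\lambda_j}\,u_j$ comes from the spectral decomposition. Draw a uniform bijection $\pi:\{1,\dots,k\}\to\{k+1,\dots,r\}$ and independent uniform phases $\xi_j$. The new wave functions are
$$
V_+\frac{z_j+\xi_jz_{\pi(j)}}{\sqrt2},\qquad V_-\frac{z_j-\xi_jz_{\pi(j)}}{\sqrt2},\qquad 1\le j\le k. \tag{15}
$$

**Theorem 3.** *(i) If all $L_j$ are Hermitian, then (14) has a unique global strong solution, and $R_t=Z_tZ_t^\dagger$ is a rank-$r$ unraveling. For all $T\ge0$ and all observables $O$,*
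$$
\operatorname{err}_T(O)\le\frac{2\,\sigma_{\rho_T}(O)}r .
$$

*(ii) Let $r$ be even and let $\mathcal E_1,\dots,\mathcal E_N$ be balanced. Start from $R_0=\widehat{\rho_0}$ and apply (15) at each step. Then $R_N$ is a density matrix with mean $\rho_N$, and for every $N$,*
$$
\operatorname{Var}\operatorname{tr}(OR_N)\le\frac{8\,\sigma_{\rho_N}(O)^2}{r^2}.
$$

*Proof.* (i) On the sphere $\operatorname{tr}S=1$ we have $\operatorname{tr}(I+rS)=2r$. Hence $\operatorname{tr}\,(I+rS)^{-1}\ge r/2$, with equality only if $S=I/r$. Treating that case separately, we obtain
$$
0<\tfrac r2\widetilde W<I,\qquad \|Z\widetilde W^{1/2}\|^2=\|S\widetilde W\|\le\frac2{r^2}. \tag{16}
$$
The coefficients of (14) are therefore smooth near the sphere. Since $\operatorname{tr}\widetilde W=1$,
$$
dG_j\,dG_j=\Big(\big(I-\tfrac r2\widetilde W\big)+\widetilde W\operatorname{tr}\big(I-\tfrac r2\widetilde W\big)\Big)dt=I\,dt .
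$$
Itô's formula now gives
$$
dR=\mathcal L(R)\,dt+i\sum_j[L_j,\,Z\,dG_jZ^\dagger].
$$
This increment is traceless. The solution thus stays on the compact sphere, is global, and gives a rank-$r$ unraveling.

Let $O_t=e^{(T-t)\mathcal L^*}O$ and $B_j=i[O_t,L_j]$, which is Hermitian. Then
$$
d\operatorname{tr}(O_tR_t)=\sum_j\operatorname{tr}(Z^\dagger B_jZ\,dG_j).
$$
By (16), the quadratic variation has derivative
$$
2\sum_j\big\|\widetilde W^{1/2}Z^\dagger B_jZ\big(I-\tfrac r2\widetilde W\big)^{1/2}\big\|_{HS}^2\le\frac4{r^2}\sum_j\operatorname{tr}(R_tB_j^2).
$$
Direct expansion shows that
$$
\mathcal L^*(O_t^2)-O_t\mathcal L^*(O_t)-\mathcal L^*(O_t)O_t=\sum_jB_j^2 .
$$
Consequently $\sum_j\operatorname{tr}(\rho_tB_j^2)=\frac d{dt}\operatorname{tr}(\rho_tO_t^2)$.

By (3) and (5), the initial variance is at most $2r^{-2}\operatorname{tr}(\rho_0O_0^2)$. Adding the two contributions,
$$
\operatorname{Var}\operatorname{tr}(OR_T)\le\frac2{r^2}\operatorname{tr}(\rho_0O_0^2)+\frac4{r^2}\big(\operatorname{tr}(\rho_TO^2)-\operatorname{tr}(\rho_0O_0^2)\big)\le\frac4{r^2}\operatorname{tr}(\rho_TO^2).
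$$
Replacing $O$ by $O-\operatorname{tr}(\rho_TO)I$ proves (i).

(ii) Consider one step, from a given density matrix $R$ to $R'$. Put $\Delta=\frac12(V_+^\dagger OV_+-V_-^\dagger OV_-)$. Expanding (15),
$$
\operatorname{tr}(OR')=\operatorname{tr}\big(O\,\mathcal E(R)\big)+2\operatorname{Re}\sum_{j\le k}\xi_j\,z_j^\dagger\Delta z_{\pi(j)} .
$$
Hence $\mathbb ER'=\mathcal E(R)$, and the choice $O=I$ shows that $\operatorname{tr}R'=1$. Since $\lambda_l\le1/k$ for $l>k$,
$$
\operatorname{Var}\operatorname{tr}(OR')=\frac2k\sum_{j\le k<l\le r}\lambda_l\,|u_l^\dagger\Delta z_j|^2\le\frac2{k^2}\operatorname{tr}(R\Delta^2).
$$
Moreover $\Delta^2=\mathcal E^*(O^2)-\mathcal E^*(O)^2$.

Take $O_i$ as in the proof of Theorem 2. The $i$-th increment of the martingale $\operatorname{tr}(O_iR_i)$ then has variance at most
$$
\frac8{r^2}\big(\operatorname{tr}(\rho_iO_i^2)-\operatorname{tr}(\rho_{i-1}O_{i-1}^2)\big).
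$$
These terms telescope. The initial variance and the centering of $O$ are handled as in (i). ∎

## 6. Optimality and computational cost

### 6.1. A lower bound for all estimators of rank $r$

**Lemma 4.** *Let $\rho$ be a state on $\mathbb C^n$ with $n\ge2r$. Let $R$ be any random Hermitian matrix of rank at most $r$, possibly biased. Then some fixed observable with $\|O\|\le1$ satisfies*
$$
\big(\mathbb E\,|\operatorname{tr}(O(R-\rho))|^2\big)^{1/2}\ge\tfrac12\lambda_{2r}(\rho).
$$

*Proof.* Let $d=2r$, and let $X$ be the compression of $R-\rho$ to the span of $d$ leading eigenvectors of $\rho$. The Eckart–Young theorem gives $\|X\|_{HS}^2\ge r\lambda_{2r}(\rho)^2$.

The $d^2$ clock-and-shift unitaries $V$ on this span form an orthogonal basis of the $d\times d$ matrices. Hence the average of $|\operatorname{tr}(VX)|^2$ over them is $\|X\|_{HS}^2/d$. Some fixed $V$ therefore has $\mathbb E|\operatorname{tr}(VX)|^2\ge\lambda_{2r}(\rho)^2/2$.

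Write $V=O_1+iO_2$ with Hermitian contractions $O_1,O_2$. Then $|\operatorname{tr}(VX)|^2=\operatorname{tr}(O_1X)^2+\operatorname{tr}(O_2X)^2$. One of the two, extended by zero, is the required observable. ∎

The lemma has three consequences.

- **The rate in Theorems 1(i) and 3(i) is optimal.** Take $n=2r$ and $\mathcal L(X)=\operatorname{tr}(X)I/n-X$. Its jump operators can be chosen as $n^{-1/2}$ times a Hilbert–Schmidt orthonormal basis of Hermitian matrices, and $\Lambda=1$. At $T=1$ we have $\lambda_{2r}(\rho_1)\ge(1-e^{-1})/(2r)$. Every rank-$r$ estimator then has error at least $1/(7r)$ for some $\|O\|\le1$.

- **Theorem 1(ii) gives the optimal order for algebraic decay.** Suppose that $\lambda_j(\rho_t)\le Cj^{-\alpha}$ on $[0,T]$ with $\alpha>1$, and that $\lambda_{2r}(\rho_T)\ge cr^{-\alpha}$. For fixed $\Lambda T$, our error is $O(r^{-\alpha})$, which matches Lemma 4. A deterministic rank-$r$ method has error at least $\tau_r(\rho_T)\ge cr^{1-\alpha}$ for some $\|O\|\le1$.

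- **Interaction is needed.** Apply the lemma with rank one. For any ordinary unraveling, the average of $r$ independent trajectories has error at least $\lambda_2(\rho_T)/(2\sqrt r)$ for some $\|O\|\le1$.

### 6.2. The number of matrix–vector products

Suppose that $H$, $L_j$, $L_j^\dagger$ and $O$ are accessible through products with vectors, where $\|O\|\le1$ and $m\ge1$. The algorithm is also given a spectral decomposition of $\rho_0$ and a bound $\beta\ge\|H\|+\Lambda$. Put $b=1+\beta T$.

**Theorem 4.** *(i) For every integer $q\ge1$ and every $0<\varepsilon\le1$, one can estimate $\operatorname{tr}(O\rho_T)$ with root mean square error at most $\varepsilon$ using at most*
$$
C_q\,m^{q+1}\,b^{3/2+1/q}\,\varepsilon^{-1-1/q}
$$
*products. The constant $C_q$ depends only on $q$.*

*(ii) There is an absolute constant $c>0$ with the following property. Let $\varepsilon<c$ and $n\ge1/\varepsilon$. Any adaptive randomized algorithm that reaches this accuracy on all instances with $\beta=T=1$ needs at least $c/\varepsilon$ products in the worst case. This holds even with $m=1$, $L_1=0$, a known observable and a known mixed initial state.*

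*Proof.* Part (ii) is proved in Appendix A.3. For (i), we combine Theorem 2 with a high-order Kraus approximation of the kind developed in [21, 22]. Below, $C_q$ may change from line to line. Maps are measured in the norm induced by $\|\cdot\|_1$ on Hermitian matrices.

Let $h=T/N$ with $\beta h\le1$, and let $\mathcal K_t(X)=e^{tK}Xe^{tK^\dagger}$. The Dyson expansion reads
$$
e^{h\mathcal L}=\sum_{\ell\ge0}h^\ell\int_{\substack{s_0,\dots,s_\ell\ge0\\ s_0+\dots+s_\ell=1}}\mathcal K_{hs_\ell}\Phi\,\mathcal K_{hs_{\ell-1}}\cdots\Phi\,\mathcal K_{hs_0}\,ds ,
$$
where the $\ell$-th simplex has mass $1/\ell!$. Here $\|\mathcal K_t\|\le1$, $\|\Phi\|\le\beta$ and $\|K\|\le\beta$.

Drop the terms with $\ell>q$, and replace each $e^{tK}$ by its Taylor polynomial of degree $q$. The resulting map $\widetilde{\mathcal E}$ is completely positive. It differs from $e^{h\mathcal L}$ by at most $\delta=C_q(\beta h)^{q+1}$.

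The remaining integrands are polynomials in $s$ whose degree is bounded in terms of $q$. A product Gauss rule mapped to the simplex integrates them exactly, with positive weights and $C_q$ nodes. Hence $\widetilde{\mathcal E}$ has at most $C_qm^q$ Kraus operators. Each can be applied to a vector with $C_qm$ products.

The map $\mathcal E=\widetilde{\mathcal E}/(1+\delta)$ is trace non-increasing and lies within $2\delta$ of $e^{h\mathcal L}$. Both maps are contractions, so
$$
\|\mathcal E^N(\rho_0)-\rho_T\|_1\le2N\delta .
$$
This is at most $\varepsilon/2$ for $N=\lceil C_q\,b\,(b/\varepsilon)^{1/q}\rceil$ with a large enough constant.

The term $\ell=0$ gives a Kraus operator $F$ of $\mathcal E$ with $\|I-F^\dagger F\|\le C_q\beta h$. Thus $J\le C_qb$ in Theorem 2. The standard deviation of $\operatorname{tr}(OR_N)$ is then at most $\varepsilon/2$ for $r=\lceil C_q\sqrt b/\varepsilon\rceil$. If this number exceeds $n$, take $r=n$, for which compression is exact.

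The scheme uses at most $C_qm^{q+1}r$ products per step, followed by $r$ products with $O$. Multiplying by $N$ gives the claim. ∎

### 6.3. Implementation and method selection

In one step of (6), apply every Kraus operator to $Z$ and collect the results in an $n\times d$ matrix $Y$, so that $A=YY^\dagger$. If $v_j$ are the eigenvectors of $Y^\dagger Y$, then $\sqrt{\lambda_j}\,u_j=Yv_j$. Formula (4) becomes
$$
z_j=Y\Big(v_j+\sqrt{w_j}\sum_{a>r}\xi_{aj}v_a\Big).
$$
Deterministic truncation [11, 12] uses $z_j=Yv_j$. The two methods therefore have the same order of cost per step.

Compared with independent trajectories, there are two overheads. The wave functions must be stored together, and classical dense linear algebra costs $O(nd^2)$ operations per step. If products with the operators cost only $O(n)$, this can cancel the worst-case gain.

The second overhead can be almost removed asymptotically. Lotti and Romani [23] proved that for each $\eta>0$ there is an integer $k\ge2$ such that a $d^k\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(d^{k+1+\eta})$ operations. By symmetry, the same holds for the shapes $d\times d^k$ and $d^k\times d$. If $n\ge d^k$, splitting $Y$ into blocks reduces the overhead to $O(nd^{1+\eta})$, where we count $O(d^3)$ operations for the small eigenproblem. In this regime, for pure initial states and products of cost $O(n)$, the arithmetic cost of Theorem 4(i) is $n\,\varepsilon^{-1-1/q-\eta}$ times a polynomial in $m$ and $b$. We do not claim that these fast multiplication algorithms are practical.

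When memory limits $r$, one can average $s$ independent runs, which divides each variance bound by $s$.

## 7. Conclusions and outlook

The residual of the low-rank master equation can be restored by a noise whose amplitude is of order $1/r$. This turns a biased approximation into an exact unraveling that converges quadratically faster in $r$ than independent trajectories. It needs no spectral decay, and it benefits from decay when decay is present. For Hermitian jump operators, a second construction attains the rate $1/r$ with an absolute constant.

Two questions remain open. We do not know whether the factor $\sqrt{J_T}$ can be removed for general jump operators by a scheme of comparable cost. We also do not know whether the gain survives when each wave function is itself compressed as a tensor network. The results here are theoretical, and practical performance remains to be tested.

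## Appendix A. Additional proofs

### A.1. Proof of Lemma 2

We may assume $\operatorname{rank}A>r$. Write $\kappa=\kappa(A)$, $\tau=\tau_r(A)$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. The first and second summands of the vectors (4) lie in orthogonal subspaces. Their Gram matrix is therefore $\Sigma^{1/2}(I+X)\Sigma^{1/2}$, where $X\ge0$ and
$$
X_{ij}=\sqrt{\frac{w_iw_j}{\lambda_i\lambda_j}}\;\sum_{a>r}\lambda_a\bar\xi_{ai}\xi_{aj}.
$$

The diagonal entries are deterministic: $X_{jj}=x_j:=\tau w_j/\lambda_j=\tau w_j^2/\kappa$. For $i\ne j$, the bound $\sum_{a>r}\lambda_a^2\le\lambda_i\tau$ gives
$$
\mathbb E|X_{ij}|^2=\frac{w_iw_j}{\lambda_i\lambda_j}\sum_{a>r}\lambda_a^2\le w_ix_j .
$$
Consequently $\mathbb E(X^2)_{jj}\le x_j^2+x_j$.

For $x\ge0$ and $c\in\mathbb R$,
$$
1-2cx+c^2(x+x^2)-\frac1{1+x}=\frac{x\,(1-c(1+x))^2}{1+x}\ge0 .
$$
Apply this inequality to $X$ by functional calculus, take the $(j,j)$ entry, and choose $c=1/(2+x_j)$. We get
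$$
\mathbb E\big[(I+X)^{-1}\big]_{jj}\le1-2cx_j+c^2(2x_j+x_j^2)=\frac1{1+x_j/2}\le\frac1{\sqrt{1+x_j}} .
$$

The nonzero eigenvalues of $\widehat A$ are those of the Gram matrix. Since $1/\lambda_j=w_j/\kappa$,
$$
\mathbb E\frac1{\kappa(\widehat A)}=\sum_{j=1}^r\frac{\mathbb E[(I+X)^{-1}]_{jj}}{\lambda_j}\le\sum_{j=1}^r\frac{w_j}{\sqrt{\kappa^2+\kappa\tau w_j^2}}\le\frac1{\sqrt{\kappa^2+\kappa\tau/r^2}} .
$$
The last step uses $\sum_jw_j=1$ and the concavity of $w\mapsto w/\sqrt{\kappa^2+\kappa\tau w^2}$ on $[0,\infty)$. Jensen's inequality $\mathbb E\kappa(\widehat A)^2\ge\big(\mathbb E[1/\kappa(\widehat A)]\big)^{-2}$ completes the proof. ∎

### A.2. Initial states of rank less than $r$ in Theorem 1

For $0<\delta<1$, let $R^\delta$ be the unraveling already constructed for the initial state $\rho_0^\delta=(1-\delta)\rho_0+\delta I/n$. All these processes take values in the compact set of states of rank at most $r$.

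Their drifts are bounded uniformly in $\delta$. By (8), so are the derivatives of their quadratic variations. The Burkholder–Davis–Gundy inequality gives
$$
\mathbb E\|R_t^\delta-R_s^\delta\|_{HS}^4\le C|t-s|^2\qquad\text{for }|t-s|\le1,
$$
with $C$ independent of $\delta$. By Kolmogorov's criterion, the laws are tight for locally uniform convergence. Let $R$ be a limit in law along a sequence $\delta\to0$.

The limit takes values in the same compact set, and $\mathbb ER_0=\rho_0$. The martingale property says that $\mathbb E[(M_t-M_s)\varphi]=0$ for every bounded continuous function $\varphi$ of the path up to time $s$. This identity and the variance of $\operatorname{tr}(OR_T)$ involve only bounded continuous functionals of the path, so they pass to the limit.

Finally, $\|\rho_t^\delta-\rho_t\|_1\le2\delta$ for all $t$. Hence the right sides of both error bounds converge as well. ∎

### A.3. Proof of Theorem 4(ii)

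We use the Gaussian conditioning argument of [24], which was applied to trace estimation in [25].

Let $d$ be the largest even integer smaller than $1/(28\varepsilon)$. Let $G$ be a random Hermitian $d\times d$ matrix with density proportional to $\exp(-\frac d2\operatorname{tr}G^2)$. It is classical that $\|G\|\to2$ in probability as $d\to\infty$. For small $\varepsilon$ we therefore have $\mathbb P(\|G\|\le3)\ge2/3$.

On $\mathbb C^2\otimes\mathbb C^d$, with Pauli matrices $\sigma_x,\sigma_y$, take
$$
H=\tfrac16\,\sigma_y\otimes G,\qquad \rho_0=|0\rangle\langle0|\otimes I/d,\qquad O=\sigma_x\otimes I,
$$
and extend these matrices by zero to $\mathbb C^n$. The instance is admissible when $\|G\|\le3$. Its answer is
$$
f(G)=\operatorname{tr}(O\rho_1)=\frac1d\operatorname{tr}\sin(G/3).
$$

Suppose that an algorithm reaches error $\varepsilon$ with at most $d/4$ products. On inadmissible inputs we stop it at that limit, with an arbitrary output. A product with $H$ can be computed from two products with $G$. By orthogonalizing the queries and adding more if necessary, we may assume that it queries $G$ at exactly $d/2$ orthonormal vectors. Let $\Pi$ be the projection onto their orthogonal complement.

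Condition on the random seed and all the answers. Then the compression of $G$ to $\operatorname{Ran}\Pi$ has density proportional to $\exp(-\frac d2\operatorname{tr}(\cdot)^2)$, and the other blocks of $G$ are determined. This follows by induction on the queries. The next query is determined by the past, and the Gaussian law of the unrevealed block is unitarily invariant. In a basis that begins with the query, the answer reveals only the first row and column of that block, which are independent of the rest.

Write $G=G'+s\Pi$ with $s=2\operatorname{tr}(\Pi G)/d$. Conditionally on the seed, the answers and $G'$, the variable $s$ is centered Gaussian with variance $2/d^2$. Its density is at most $d/(2\sqrt\pi)$. The output of the algorithm is fixed under this conditioning.

The set of $s$ with $\|G'+s\Pi\|\le3$ is an interval. On it,
$$
\frac{\partial}{\partial s}f(G'+s\Pi)=\frac1{3d}\operatorname{tr}\big(\Pi\cos(G/3)\big)\ge\frac{\cos1}6\ge\frac1{12}.
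$$
The values of $s$ in this interval for which the output is within $2\varepsilon$ of $f$ thus form a set of length at most $48\varepsilon$. Therefore
$$
\mathbb P\big(\|G\|\le3\text{ and the error is at most }2\varepsilon\big)\le14\varepsilon d<\tfrac12 .
$$

On the other hand, Markov's inequality shows that on each admissible instance the error is at most $2\varepsilon$ with probability at least $3/4$. The same probability is then at least $\frac34\cdot\frac23=\frac12$, a contradiction. Hence more than $d/4\ge c/\varepsilon$ products are needed. ∎
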